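# Connecting Global Solutions of Abelian Group Tasks: A Few Spare Nodes Suffice, and Spare Nodes Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a global solution of a 2-layer quadratic network for addition in an Abelian group of size $d$ can be simplified along a zero-loss path. The CoGS framework of Tian provides such a path when the solution has a smaller global solution as a ring factor. We show that **six spare hidden nodes** can replace this hypothesis. With them, every solution satisfying the CoGS sufficient condition connects to one Fourier solution of order at most $2d$. Perfect memorization needs no spare node when $d\ge5$, which answers a question left open by Tian. For the group $\mathbb Z_2^N$, two spare nodes suffice for *all* global solutions.

Spare nodes cannot be dispensed with. For $\mathbb Z_2^N$, where $d$ nodes solve the task, we construct global solutions of order $d^{2-o(1)}$ from which no zero-loss path removes even one node. The exponent 2 is optimal. For the modified loss used in Tian's analysis of overparameterization, both phenomena hold for all large Abelian groups.

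## 1 Introduction

Group addition is a standard test of how neural networks represent an algorithm. A network can solve it with a lookup table or with a much smaller Fourier circuit, and training tends to find the latter. It is natural to ask whether the geometry of the solution set always allows a large solution to become a small one.

Tian [1] approaches this question algebraically. Networks of all widths form a semi-ring, in which one can compose Fourier solutions $z_{F6}$ and $z_{F4/6}$ of order (number of hidden nodes) $O(d)$, and a memorization solution $z_M$ of order $d^2$. Theorem 5 of [1] gives a zero-loss path from a global solution $y*z'$ to a global factor $z'$. Whether $z_M$ connects to a lower-order solution is left open.

In this work, we ask how far that theorem extends without the factorization. The answer depends on whether a constant number of unused nodes is available. Write $\ell$ for the $L_2$ loss and $\tilde\ell$ for the modified loss of [1, Theorem 6].

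| Loss | Group | Spare nodes that suffice (Theorem 1) | Order of solutions that cannot be reduced without spare nodes (Theorem 2) |
|---|---|---|---|
| $\ell$ | $\mathbb Z_2^N$ | 2, for all solutions | up to $d^{2-o(1)}$ |
| $\tilde\ell$ | any Abelian | 3, for all solutions | up to $d^{2-o(1)}$ |
| $\ell$ | any Abelian | 6, under the sufficient condition of [1] | not determined |

The paths exchange old nodes for Fourier nodes, one frequency at a time. The obstructions are built from ring products of order-2 partial solutions, with signs taken from a quadric over a finite field.

## 2 Related Works

**Connectivity from width.** For $n$ samples, width $n$ excludes spurious valleys [2], and width $n+1$ gives connected sublevel sets under assumptions on the activation [3]. Here $n=d^2$. Building a Fourier solution beside a given solution and interpolating takes $\Theta(d)$ spare nodes. One extra neuron is known to connect permuted copies of a minimal network [4]. Theorem 1 uses $O(1)$ spare nodes and applies to solutions that are not copies or splittings of a minimal one.

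**Disconnected minima.** The example of [3] separates two permutations of the same network, which [1] identifies. The example of [5] uses a dataset designed for the given width. The bad local minima for tensor decomposition in [6] can be left along a path of constant loss. Theorem 2 concerns a fixed, standard task and controls an entire component of global solutions.

**Tensor decompositions.** Group tasks are related to tensor rank in [7]. Flip graphs [8] are a discrete analogue of our reduction problem. We borrow several classical tools: the substitution method of algebraic complexity [9] for removing nodes, tricolored sum-free sets [10] for embedding a diagonal tensor in a group tensor, elliptic quadrics as caps, the scattered subspace $\{(x,x^4)\}$ [11], bent functions [12], and Weil's bounds [13, 14].

## 3 Zero-Loss Conditions for Abelian Groups

**Notation.** Let $G$ be Abelian with $|G|=d$ and characters $\chi_k$. Let $V$ be the space of real zero-mean functions on $G$. Then $V=\bigoplus_\kappa V_\kappa$, where $\kappa=\{k,-k\}$ runs over the nonzero *frequency classes*. We have $\dim V_\kappa=1$ if $\chi_k$ is real and $\dim V_\kappa=2$ otherwise.

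**Problem Setup.** As in [1], the weights are $w_{pj}\in\mathbb R^G$ for $p\in\{a,b,c\}$, and
$$
\ell=\mathbb E_{x,y}\Big\|P_1^\perp\Big(\frac1{2d}\sum_jh_j(x,y)\,w_{cj}-e_{x+y}\Big)\Big\|^2,\qquad h_j(x,y)=\big(w_{aj}(x)+w_{bj}(y)\big)^2 .
$$
Here $P_1^\perp$ subtracts the mean, and $h_j$ is the *feature* of node $j$. Networks that differ by a permutation of nodes are identified.

Let $a_j,b_j,c_j\in V$ be the centered weights, and let $\beta_j$ be the sum of the means of $w_{aj}$ and $w_{bj}$. Put
$$
T_G(x,y,g)=\sum_{k\ne0}\chi_k(x+y-g),\qquad T_G=\sum_\kappa T_\kappa,\quad T_\kappa\in V_\kappa^{\otimes3}.
$$
Separating the part of the output that is centered in both $x$ and $y$ shows that $\ell=0$ if and only if
$$
T(z):=\sum_ja_j\otimes b_j\otimes c_j=T_G,\tag{1}
$$
$$
\sum_j\big[(a_j(x)+\beta_j)^2+(b_j(y)+\beta_j)^2-\beta_j^2\big]\,c_j=0\quad\text{for all }x,y.\tag{2}
$$

**The modified loss.** Up to normalization and a constant, $\tilde\ell=\|T(z)-T_G\|^2$. Its global solutions are given by (1) alone. For this loss, the feature of node $j$ means $a_j\otimes b_j$.

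**Definition 1 (Termwise solution).** A solution is *termwise* if its weights have zero mean, (1) holds, and
$$\sum_ja_j\otimes a_j\otimes c_j=\sum_jb_j\otimes b_j\otimes c_j=0.$$

This is the sufficient condition of [1, Lemma 1]. Both $z_{F6}$ and $z_M$ satisfy it.

**Observation 1.** Contracting one factor of $T_\kappa$ with a nonzero functional on $V_\kappa$ gives a matrix of full rank $\dim V_\kappa$. If $\dim V_\kappa=2$, then $T_\kappa$ therefore needs at least three rank-one terms. Three suffice, since
$$
2\cos(X+Y+Z)=\tfrac83\sum_{i=0}^2\cos(X+\tfrac{2\pi i}3)\cos(Y+\tfrac{2\pi i}3)\cos(Z+\tfrac{2\pi i}3).
$$

## 4 Reducing the Order with Spare Nodes

A *spare node* is an appended node with zero weights. While its output weight is zero, its input weights can move freely.

**Theorem 1 (A few spare nodes suffice).** *In each case below there is a fixed global solution $z_F$, whose nodes have single-frequency input weights, with the following property.*

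*(a) For $\ell$ and any $G$, every termwise solution of order $q$ is joined to $z_F$ by a path of global solutions of width $q+6$. The order of $z_F$ is at most $2d$.*

*(b) For $\ell$ and $G=\mathbb Z_2^N$, every global solution of order $q$ is joined to $z_F$ in width $q+2$. The order of $z_F$ is $d$.*

*(c) For $\tilde\ell$ and any $G$, every global solution of order $q$ is joined to $z_F$ in width $q+3$. The order of $z_F$ is at most $3(d-1)/2$.*

Part (a) rests on a balance. A complex frequency costs four new nodes, as in the order-4 solutions of [1]. Once it is installed, the old network has four unused input directions, and each can be used to remove one old node.

**Corollary 1 (Perfect memorization).** *For $d\ge5$, the solution $z_M$ is joined by zero-loss paths of width $d^2$ to $z_F$ and to every termwise solution of order at most $d^2-6$, including $z_{F6}$.*

Both statements are proved in Appendix A.

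## 5 Composing Locked Solutions

**Definition 2 (Locked solution).** A global solution of order $q$ is *locked* if, throughout its connected component among global solutions of width $q$, all $c_j$ are nonzero and the $q$ features are linearly independent.

No path of global solutions starting at a locked solution can silence a node, merge two nodes, or make a node redundant. Features are functions on $G\times G$, so **a locked solution has order at most $d^2$**.

**Theorem 2 (Spare nodes are needed).** *There is an absolute constant $C$ such that, whenever*
$$2d\le q\le d^2e^{-C\sqrt{\log d}},$$
*there is a locked solution of order between $q-C$ and $q$*

*(a) for $\ell$, if $G=\mathbb Z_2^N$;*

*(b) for $\tilde\ell$, if $G$ is any Abelian group of size $d$.*

The solutions have zero-mean weights, so they lie in the weight space of [1]. They stay locked when nonzero means are allowed. The construction has three ingredients.

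**Rigid families.** Let $W$ be a finite-dimensional real space and $T_0\in W^{\otimes3}$. A set $\mathcal R\subset(W^3)^q$ of solutions of $T(z)=T_0$ is *rigid* if it is a nonempty closed submanifold and, at each $z\in\mathcal R$:

- (R1) its tangent space is the kernel of the derivative $DT_z$;
- (R2) each of the lists $(a_j\otimes b_j)_j$, $(a_j\otimes c_j)_j$, $(b_j\otimes c_j)_j$ is linearly independent.

**Lemma 1 (Basic rigid families).**

*(i) A rigid family is a union of connected components of $\{T=T_0\}$.*

*(ii) The decompositions of $T_\kappa$ in $V_\kappa$ with one node (if $\dim V_\kappa=1$) or three nodes (if $\dim V_\kappa=2$) form a rigid family.*

*(iii) Concatenating rigid families for $T_i\in W_i^{\otimes3}$ gives a rigid family for $\sum_iT_i$ in $\bigoplus_iW_i$.*

**Signs from a quadric.** Let $P=4^s$, $F=\mathbb F_P$ and $E=\mathbb F_{P^2}$. Write $\bar v=v^P$. The norm $Q(v)=v\bar v$ has the nondegenerate alternating polar form $B(v,w)=v\bar w+\bar vw$. Let $t_a,t_b,t_c$ be the three elements of $\mathbb F_4^*$. For an $\mathbb F_4$-subspace $K\subset E$, put
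$$
\Gamma=K\times F,\qquad\gamma_p(k)=t_p\cdot(k,Q(k))\in\Gamma .
$$
Every triple in $K^3$ can be written uniquely as $k_p=n+t_pv+t_p^2u$ with $n,v,u\in K$. The sum $\sum_pt_p^e$ is $1$ if $3\mid e$ and $0$ otherwise. Therefore
$$
\sum_p\gamma_p(k_p)=\big(u,\;Q(v)+B(n,u)\big).\tag{3}
$$
This vanishes exactly when $k_a=k_b=k_c$.

For $g\in\Gamma$, let $H_g$ be the set of triples of *distinct* elements of $K$ with $\sum_p\gamma_p(k_p)=g$. Call $k$ *$(p,g)$-regular* if $g+\gamma_p(k)\notin\gamma_p(K)$. We call $K$ *good* if the following hold for every $g\ne0$.

- Every $(p,g)$-regular element occurs as $k_p$ in some triple of $H_g$.
- If $f_p:K\to\mathbb R$ satisfy $\sum_pf_p(k_p)=0$ on $H_g$, then each $f_p$ is constant on the $(p,g)$-regular elements, and the three constants sum to zero.

**Lemma 2 (Small good subspaces).** *For all large $s$ there is a good $K$ with $|K|=4^{s+13\lceil\sqrt s\rceil}$. In particular, $|\Gamma|=|K|^{2-o(1)}$.*

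**Expanding a solution.** Take rigid families $\mathcal R_k$ in spaces $W_k$, one for each $k\in K$. Write $(x_{a,k},x_{b,k},x_{c,k})$ for the first node of a point of $\mathcal R_k$. Keep all other nodes, and replace these $|K|$ nodes by one node for each character $j:\Gamma\to\{\pm1\}$:
$$
p_j=|\Gamma|^{-1/3}\lambda_{pj}\sum_{k\in K}j(\gamma_p(k))\,x_{p,k},\qquad p\in\{a,b,c\}.\tag{4}
$$
The real scalars satisfy $\lambda_{aj}\lambda_{bj}\lambda_{cj}=1$, and $\lambda_{p1}=1$ at the trivial character. By (3) and orthogonality of characters, for arbitrary vectors $x_{p,k}$,
$$
\sum_ja_j\otimes b_j\otimes c_j=\sum_kx_{a,k}\otimes x_{b,k}\otimes x_{c,k}.\tag{5}
$$

**Lemma 3 (Expansion preserves rigidity).** *If $K$ is good, the lists obtained from (4), over all points of $\prod_k\mathcal R_k$ and all allowed $\lambda$, form a rigid family in $\bigoplus_kW_k$.*

These lemmas give Theorem 2(b). For (a) we must also satisfy (2). On $\mathbb Z_2^N$, symmetry reduces (2) to about $2|K|$ equations for each expansion, which we solve by rescaling frequencies and nodes. The proofs are in Appendices B–D.

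*Remarks.* For the scalars chosen in Appendix D, the nodes (4) form a product $y*\prod_i(\mathbf 1+u_i)$ in the semi-ring of [1]. Here $y$ and the $u_i$ have order one, and $i$ runs over a basis of the characters of $\Gamma$. The obstruction is thus built with the operations of CoGS itself.

## 6 Conclusion and future work

A constant number of spare nodes can replace the factorization hypothesis in Theorem 5 of [1]. Without spare nodes, its conclusion does not extend to general solutions, even at nearly the order of perfect memorization.

**Cyclic groups.** For the full loss on cyclic groups, Theorem 1 covers only termwise solutions. We do not know whether locked solutions of superlinear order exist there.

**Training dynamics.** Our paths need not decrease the weight norm, and we make no claim that training follows them. The constants in Theorem 2 are very large, so its examples are asymptotic.

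## A Reducing the Order (Proof)

**Proof of Theorem 1(a).** Write $\chi_k(x)=e^{iX}$ and $\chi_k(y)=e^{iY}$. Give two spare nodes the features $\cos^2X$ and $\sin^2X$ for one fixed $k\neq0$. Together they can produce any constant output in $V$. We also have
$$
(\cos X+\cos Y)^2+(\sin X-\sin Y)^2=2+2\cos(X+Y),
$$
$$
(\cos X+\sin Y)^2+(\sin X+\cos Y)^2=2+2\sin(X+Y).
$$
Hence four further nodes produce the required output in a two-dimensional $V_\kappa$, and one node does so in a one-dimensional $V_\kappa$. All these nodes together form $z_F$.

Put $u_j=(a_j,b_j)\in V\oplus V$ and $U_\kappa=V_\kappa\oplus V_\kappa$. Let $S_\kappa\in U_\kappa\otimes U_\kappa\otimes V_\kappa$ have the block $T_\kappa$ in positions $(a,b)$ and $(b,a)$, and zero in positions $(a,a)$ and $(b,b)$. We maintain a set $\Omega$ of classes such that

- the old nodes satisfy $\sum_ju_j\otimes u_j\otimes c_j=\sum_{\kappa\in\Omega}S_\kappa$;
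- new nodes produce the output for the classes outside $\Omega$;
- at least four nodes are spare.

Initially $\Omega$ contains all classes, by the termwise condition.

Choose $\kappa\in\Omega$, and let $\pi$ denote the projection onto $V_\kappa$ or $U_\kappa$. The vectors $\pi u_j$ of the old nodes span $U_\kappa$. Otherwise a nonzero functional would annihilate the first factor of $S_\kappa$, contradicting Observation 1.

First move the inputs of at most $\dim U_\kappa$ spare nodes to the Fourier inputs for $\kappa$. Next, as $\tau$ goes from $0$ to $1$, replace each old $c_j$ by $c_j-\tau\pi c_j$, while turning on the new output for $\kappa$ with factor $\tau$. The total output is unchanged. The old tensor is now $\sum_{\kappa'\in\Omega\setminus\{\kappa\}}S_{\kappa'}$.

Select $\dim U_\kappa$ old nodes whose $\pi u_j$ form a basis. Let $A:U_\kappa\to V\oplus V$ be the linear map with $A\pi u_j=u_j$ on these nodes. Move *every* old input along
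$$u_j(\tau)=(I-\tau A\pi)\,u_j .$$
The map $I-\tau A\pi$ is the identity on each $U_{\kappa'}$ with $\kappa'\ne\kappa$, so the old tensor is unchanged. At $\tau=1$ the selected nodes have zero input. Shrinking their output weights makes them spare, which restores the invariant for $\Omega\setminus\{\kappa\}$.

When $\Omega$ is empty, the old nodes have total output zero, and we shrink them to zero. ∎

**Proof of Theorem 1(b).** Give one spare node the feature $\chi_k(x)^2=1$. We install the features $(\chi_m(x)+\chi_m(y))^2=2+2\chi_m(x+y)$, for $m\ne0$, one at a time.

Put the next feature on the remaining spare node, keeping its output zero. Since the network is a solution, this feature lies in the span of the other features. The installed features are linearly independent, so the resulting relation $\sum_j\alpha_jh_j=0$ has $\alpha_i\ne0$ for some old node $i$. The path $c_j-\tau(\alpha_j/\alpha_i)c_i$ preserves the output and makes node $i$ spare.

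Once all $d$ features are installed, they support a solution $z_F$. Interpolate the output weights linearly to it. ∎

**Proof of Theorem 1(c).** Follow (a), with the invariant that the old nodes sum to $\sum_{\kappa\in\Omega}T_\kappa$ and three nodes are spare.

A two-dimensional class costs three new nodes. By Observation 1, two old nodes have vectors $\pi a_j$ forming a basis of $V_\kappa$, and a third old node has $\pi b_j\ne0$. After transferring the output, apply a map $I-\tau A\pi$ to all old $a_j$ to remove the first two. Then apply such a map to all old $b_j$ to remove the third. A one-dimensional class costs one node and frees one in the same way. ∎

**Proof of Corollary 1.** The nodes of $z_M$ are $(a_u,b_v,c_{uv})$ for $u,v\in G$. These vectors are fixed multiples of the centered indicators of $u$, $v$ and $u+v$. The array $(c_{uv})$ has zero row and column sums. Any grid network with this property that satisfies (1) is termwise.

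Move $a_u$ along $a_u-\tau a_0$ and $b_v$ along $b_v-\tau b_0$. The zero sums show that (1) is preserved. At the end $a_0=b_0=0$, and $(a_u)_{u\ne0}$ and $(b_v)_{v\ne0}$ are bases of $V$.

For any two such bases, (1) determines $c_{uv}$ for $u,v\ne0$, and the zero sums determine the other entries. The dependence is continuous. Deform both bases to real Fourier bases, choosing signs to match orientations. Now $c_{uv}=0$ whenever $a_u$ and $b_v$ lie in different classes. At most $2(d-1)$ nodes with $u,v\ne0$ remain, along with $2(d-1)$ nodes with exactly one zero index. Node $(0,0)$ has zero input.

We have reached a termwise solution of order at most $4(d-1)\le d^2-6$. Apply Theorem 1(a) to it and to the desired endpoint. ∎

## B Rigid Families (Proof)

We use the following consequence of the implicit function theorem.

**Fact.** *Let $\Phi$ be a smooth map from a manifold into $\{T=T_0\}$. Suppose that at some point, mapped to $z$, its derivative has image $\ker DT_z$. Then near $z$ the set $\{T=T_0\}$ is a manifold contained in the image of $\Phi$, and its tangent space at $z$ is $\ker DT_z$.*

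Indeed, choose $\operatorname{rank}DT_z$ of the equations with independent derivatives. Near $z$ they define a manifold that contains $\{T=T_0\}$. The map $\Phi$ is a submersion into this manifold, so it covers a neighborhood of $z$.

**Proof of Lemma 1.** (i) A rigid family is closed by definition and open in $\{T=T_0\}$ by the Fact.

(ii) The one-dimensional case is immediate. In the two-dimensional case, $a_1,a_2,a_3$ are pairwise independent. Otherwise a nonzero functional kills two of them, and the contraction has rank at most one. The same holds for the $b_i$ and the $c_i$. Applying a functional that kills one factor to a supposed relation now gives (R2).

For (R1) it suffices to show that $DT_z$ is onto. Let a trilinear form $R$ annihilate its image. Then $R(\cdot,b_i,c_i)=0$, so $R=\varphi\otimes\omega$, where $\omega$ spans the annihilator of the three tensors $b_i\otimes c_i$. A rank-one form kills at most two of these, so $\omega$ is nondegenerate. Now $R(a_i,b_i,\cdot)=0$ gives $\varphi(a_i)=0$ for all $i$, and hence $R=0$.

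(iii) It suffices to treat two summands. The $W_2\otimes W_1\otimes W_1$ block of $DT_z(\dot z)=0$ reads $\sum_j(\pi_2\dot a_j)\otimes b_j\otimes c_j=0$, summed over the first family. By (R2), $\pi_2\dot a_j=0$. By symmetry, every velocity stays in its own space, so the kernel is the product of the two kernels. The other conditions are clear. ∎

**Proof of Lemma 3.** Let $\Phi$ send a point of $\prod_k\mathcal R_k$ and scalars $\lambda$ to the expanded list.

*Closedness.* If expanded lists converge, then so do the $x_{p,k}$, since they are the components of the node $j=1$ up to a fixed factor. The limit lies in $\prod_k\mathcal R_k$, so each $x_{p,k}$ stays nonzero. Hence the $\lambda_{pj}$ converge too.

*(R1).* Let $\dot z\in\ker DT_z$. Fourier expansion in $j$ gives
$$
\dot p_j=|\Gamma|^{-1/3}\lambda_{pj}\sum_{k\in K}\sum_{g\in\Gamma}j(\gamma_p(k)+g)\,X_p(k,g),\qquad X_p(k,g)\in W_k .
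$$
For $(k_a,k_b,k_c)\in H_g$, the unreplaced nodes contribute nothing to the block $W_{k_a}\otimes W_{k_b}\otimes W_{k_c}$. That block of the linearized equation is
$$
X_a(k_a,g)\otimes x_{b,k_b}\otimes x_{c,k_c}+x_{a,k_a}\otimes X_b(k_b,g)\otimes x_{c,k_c}+x_{a,k_a}\otimes x_{b,k_b}\otimes X_c(k_c,g)=0 .
$$
So each $X_p(k_p,g)$ is a multiple of $x_{p,k_p}$, and the three multipliers sum to zero.

By goodness, $X_p(k,g)=\Lambda_p(g)x_{p,k}$ for all regular $k$, with $\sum_p\Lambda_p(g)=0$. For $g=0$ no $k$ is regular, and we put $\Lambda_p(0)=0$. If $k$ is not regular, then $\gamma_p(k)+g=\gamma_p(l)$ for some $l$. Collecting terms,
$$
\dot p_j=\nu_{pj}\,p_j+|\Gamma|^{-1/3}\lambda_{pj}\sum_lj(\gamma_p(l))\,y_{p,l},\qquad\sum_p\nu_{pj}=0,
$$
for some $y_{p,l}\in\bigoplus_kW_k$. Absorbing $\nu_{p1}x_{p,l}$ into $y_{p,l}$, we may assume $\nu_{p1}=0$.

Differentiating (5) shows that the $y_{p,l}$, together with the velocities of the unreplaced nodes, form a kernel vector for the original concatenated list. By Lemma 1(iii) it is tangent to $\prod_k\mathcal R_k$. Thus $\dot z$ lies in the image of $D\Phi$, and the Fact applies.

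*(R2).* This condition says that no nonzero kernel vector moves only one of the three factors. Suppose all $\dot b$ and $\dot c$ vanish. We now know that $y_{p,k}\in W_k$, so the node $j=1$ gives $y_{b,k}=y_{c,k}=0$. Then $\nu_{bj}=\nu_{cj}=0$, and so $\nu_{aj}=0$. By (R2) for the original list, $\dot z=0$. The other two cases are the same. ∎

## C Good Subspaces (Proof)

Let $\psi(x)=(-1)^{\operatorname{Tr}_{F/\mathbb F_2}x}$. For an $\mathbb F_4$-subspace $L\subset E$, let $L^\perp$ be its annihilator under $\psi(B(\cdot,\cdot))$. It is an $\mathbb F_4$-subspace of size $P^2/|L|$.

### C.1 Character sums

We use two cases of Weil's bound [13, 14]. For $\alpha\in F^*$, $\beta\in F$, $\iota\in E\setminus F$ and any character $\chi$ of $E^*$,
$$
\Big|\sum_{x\in F^*}\psi(\alpha/x+\beta x)\Big|\le2\sqrt P,\qquad\Big|\sum_{x\in F}\chi(x+\iota)\psi(\alpha x)\Big|\le2\sqrt P.\tag{6}
$$
Each nonzero value of $Q$ is taken $P+1$ times. Completing the square therefore gives
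$$
\mathbb E_{v\in E}\,\psi\big(\sigma Q(v)+B(v,\xi)\big)=-P^{-1}\psi(Q(\xi)/\sigma)\qquad(\sigma\in F^*).\tag{7}
$$

**Lemma 4.** *Let $(w,\xi)\in E^2$ be nonzero. The matrix indexed by $\eta,\eta'\in F$ with zero diagonal and off-diagonal entries $\psi\big(Q(\eta w+\xi)/(\eta+\eta')\big)$ has operator norm at most $3\sqrt P$.*

*Proof.* If $w=0$, the matrix is a convolution on $F$, and its eigenvalues are sums of the first type in (6). Otherwise the numerator is $\alpha Q(\eta+\iota)$, with $\alpha=Q(w)$ and $\iota=\xi/w$.

If $\iota\in F$, translate both indices by $\iota$. For $\eta,\eta'\ne0$,
$$\frac{\eta^2}{\eta+\eta'}=\eta+\frac1{\eta^{-1}+\eta'^{-1}}.$$
Up to row signs and relabeling, this part is a submatrix of a convolution as above. The remaining row and column together have norm at most $\sqrt P$.

If $\iota\notin F$, put $x=Q(\eta+\iota)/(\eta+\eta')+\eta$. Then
$$(\eta+\iota)\overline{(\eta'+\iota)}=(\eta+\eta')(x+\iota).$$
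So $[x+\iota]=[\eta+\iota]/[\eta'+\iota]$ in the group $E^*/F^*$. Up to row signs, the matrix is a submatrix of convolution on this group by the function $[x+\iota]\mapsto\psi(\alpha x)$, $[1]\mapsto0$. The eigenvalues of that convolution are sums of the second type in (6). ∎

### C.2 A base subspace

Choose coordinates $E=F^2$ with $B((x,x'),(y,y'))=xy'+x'y$. Let $L_0=\{(x,x^4):x\in F\}$, so that $L_0^\perp=\{(y^4,y):y\in F\}$. Put $r=\lceil\sqrt s\rceil$ and $\mu=4^r$. Fix an $\mathbb F_4$-subspace $L\supset L_0$ of size $P\mu$. Counting roots of polynomials gives two facts.

First, every line $Fu$ meets $L^\perp\subset L_0^\perp$ in at most four points.

Second, for $\sigma\ne0$, at most 16 vectors $w\in L_0$ have $\sigma w\in L_0^\perp$. Squaring the following average on a coset of $L_0$ shows that, for any nonempty union $X$ of such cosets,
$$
\big|\mathbb E_{v\in X}\,\psi(\sigma Q(v)+B(v,\xi))\big|\le4/\sqrt P.\tag{8}
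$$

### C.3 A random coset removes most relations

Call $(u,\zeta)\in E^2$ *ordinary* unless $u=0$ and $\zeta\in L^\perp$. Fix an ordinary pair, and put
$$
\phi_{p,\eta}(v)=\psi\big(\eta Q(v+t_pu)+t_pB(v,\zeta)\big),\qquad Z=\{\eta\in F:\eta u+\zeta\in L^\perp\}.
$$
Then $|Z|\le4$. With a sign independent of $v$,
$$
\phi_{p,\eta}(v)\phi_{p',\eta}(v)=\pm\psi\big((t_p+t_{p'})B(v,\eta u+\zeta)\big).\tag{9}
$$

Let $\mathcal W$ be the space of real arrays $f=(f_{p,\eta})$ that vanish for $\eta\in Z$ and have $\sum_\eta f_{p,\eta}=0$ for each $p$. Write $\phi_f=\sum f_{p,\eta}\phi_{p,\eta}$. Let $\mathcal W_x$ consist of those $f\in\mathcal W$ for which $\phi_f$ agrees on $(x+L)\setminus\mathbb F_4^*u$ with a combination of the $\phi_{p,\eta}$ with $\eta\in Z$.

**Lemma 5.** *For large $s$, any subspace $\mathcal U\subset\mathcal W$, and uniform $x\in E$,*
$$\mathbb E\dim(\mathcal U\cap\mathcal W_x)\le(1296/\mu)\dim\mathcal U.$$

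*Proof.* Let $M_x$ be the Gram matrix of all $3P$ functions $\phi_{p,\eta}$ under the uniform measure on $x+L$. By (9), its block with $\eta=\eta'\notin Z$ is the identity. Expanding the indicator of the coset in characters gives, for $f\in\mathcal W$,
$$
M_xf-f=\sum_{\xi\in L^\perp}\psi(B(x,\xi))\,N_\xi f .
$$
Here $N_\xi$ has entries $\mathbb E_{v\in E}\,\psi(B(v,\xi))\phi_{p,\eta}(v)\phi_{p',\eta'}(v)$ for $\eta\ne\eta'$, and zero for $\eta=\eta'$.

Substitute $v\mapsto v+t_{p'}u$ and apply (7). Up to row signs, the $(p,p')$ block of $N_\xi$ is $P^{-1}$ times the matrix of Lemma 4 for the pair
$$\big((t_p+t_{p'})u,\;\xi+(t_p+t_{p'})\zeta\big).$$
Since $(u,\zeta)$ is ordinary, this pair vanishes only if $p=p'$ and $\xi=0$. That block has all off-diagonal entries $-1/P$, so it multiplies zero-sum vectors by $1/P$. Hence $\|N_\xi f\|\le9P^{-1/2}\|f\|$ in every case. Parseval's identity and $|L^\perp|=P/\mu$ give
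$$\mathbb E\|M_xf-f\|^2\le81\|f\|^2/\mu .$$

Let $M'_x$ be the Gram matrix with the points of $\mathbb F_4^*u$ omitted, each remaining point keeping mass $1/|L|$. Then $\|M'_x-M_x\|\le3\cdot3P/|L|=9/\mu$. Therefore
$$
\mathbb E\|M'_xf-f\|^2\le324\|f\|^2/\mu.\tag{10}
$$

Now let $f\in\mathcal W_x$ be a unit vector, and put $\delta=\|M'_xf-f\|$. On the punctured coset, $\|\phi_f\|^2=\langle f,M'_xf\rangle\ge1-\delta$.

By (9), $\phi_f$ lies there in the span of the at most four functions $\phi_{a,\eta}$ with $\eta\in Z$. By (8), their Gram matrix has least eigenvalue at least $1-12/\sqrt P-9/\mu\ge1/2$. Their inner products with $\phi_f$ are coordinates of $M'_xf-f$. So $\|\phi_f\|^2\le2\delta^2$, and it follows that $\delta\ge1/2$.

Thus $\dim(\mathcal U\cap\mathcal W_x)$ is at most four times the squared Frobenius norm of $(M'_x-I)|_{\mathcal U}$. Sum (10) over an orthonormal basis of $\mathcal U$. ∎

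### C.4 Proof of Lemma 2

**Choice of $K$.** Let $m=12r$. Choose $x_1,\dots,x_m\in E$ independently and uniformly, and put $K=L+\operatorname{span}_{\mathbb F_4}(x_1,\dots,x_m)$. The $x_i$ are linearly independent modulo $L$ except with probability at most $4^m|L|/P^2=o(1)$. In that case $K$ has the required size.

For each nonzero functional on $\mathbb F_4^m$, fix a basis of $\mathbb F_4^m$ on which it equals $1$. The corresponding combinations $x'_1,\dots,x'_m$ of the $x_i$ are again independent and uniform. By Lemma 5, $\bigcap_i\mathcal W_{x'_i}\ne0$ has probability at most $3P(1296/\mu)^m$. A union bound over functionals and ordinary pairs gives a failure probability of at most
$$
3P^5(5184/\mu)^m\le3P^5\mu^{-m/2}\le3/P
$$
for large $s$. We may therefore fix $K$ such that, for every ordinary pair and every nonzero $\mathbb F_4$-linear $\rho:K/L\to\mathbb F_4$,
$$
\bigcap_{x\in K:\ \rho(x)=1}\mathcal W_x=0.\tag{11}
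$$

**Claim.** *Let $u\in K$ and $\zeta\in E$. Suppose that $A_p:F\to\mathbb R$ satisfy*
$$
\sum_pA_p\big(Q(v+t_pu)\big)\,\psi(t_pB(v,\zeta))=0\qquad\text{for all }v\in K\setminus\mathbb F_4^*u.\tag{12}
$$
*Then on $F^*$ each $A_p$ is a combination of the functions $y\mapsto\psi(\eta y)$ with $\eta u+\zeta\in K^\perp$.*

Suppose first that $(u,\zeta)$ is ordinary. Write $A_p(y)=\sum_\eta f_{p,\eta}\psi(\eta y)$. The value $A_p(0)$ does not occur in (12), and changing it adds a constant to all $f_{p,\eta}$. So we may assume $\sum_{\eta\notin Z}f_{p,\eta}=0$. The part of $f$ outside $Z$ then lies in $\mathcal W_x$ for all $x\in K$, and it vanishes by (11).

A relation among at most twelve functions remains. By (9), the three functions with a given $\eta$ agree up to sign on $K$ if $\eta u+\zeta\in K^\perp$. Merge them in that case. Otherwise they are orthogonal on $K$. By (8), the resulting Gram matrix is strictly diagonally dominant for large $s$, even after three points are removed. Hence $f_{p,\eta}=0$ whenever $\eta u+\zeta\notin K^\perp$.

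If $u=0$ and $\zeta\in K^\perp$, there is nothing to prove.

It remains to treat $u=0$ and $\zeta\in L^\perp\setminus K^\perp$. Then $\rho(v)=\operatorname{Tr}_{F/\mathbb F_4}B(v,\zeta)$ is a nonzero functional on $K/L$. For all $y\in F^*$ and $\theta\in\mathbb F_4^*$, some $v\in K$ has $Q(v)=y$ and $\rho(v)=\theta$. To see this, take any ordinary pair $(0,\zeta')$ and the array $f_{a,\eta}=\psi(\eta y)$, $f_{b,\eta}=f_{c,\eta}=0$. It lies in $\mathcal W$, and $\phi_f$ is supported on $\{Q=y\}$. If no such $v$ existed, this array would violate (11) for $\rho/\theta$.

Evaluating (12) at these points gives
$$\sum_p(-1)^{\operatorname{Tr}_{\mathbb F_4/\mathbb F_2}(t_p\theta)}A_p(y)=0\qquad(\theta\in\mathbb F_4^*).$$
The three sign vectors are the permutations of $(1,-1,-1)$, which are independent. So $A_p(y)=0$, and the Claim follows.

**Goodness.** Fix $u\in K$. For each $y\in F$, let the functions $f_p(\cdot,y)$ sum to zero on $H_{(u,y)}$. A solution for a single $y$ can be extended by zero. Put
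$$\operatorname{lev}_p(k,y)=y+B(k,u)+t_p^2Q(u).$$
Direct substitution shows that $k$ is $(p,(u,y))$-regular exactly when $\operatorname{lev}_p(k,y)\ne0$. In the coordinates of (3), we have $\operatorname{lev}_p(k_p,y)=Q(v+t_pu)$, and the three $k_p$ are distinct exactly when $v\notin\mathbb F_4^*u$. In particular, all entries of triples in $H_g$ are regular.

Regard $f_p$ as a function of $k$ and the level, and expand it in $k$:
$$
f_p(k,y)=\sum_{\zeta\in E/K^\perp}A_{p,\zeta}\big(\operatorname{lev}_p(k,y)\big)\,\psi\big(B(k+t_p^2u,\zeta)\big).
$$
At $k=k_p$, the last factor is $\psi(B(n,\zeta))\,\psi(t_pB(v,\zeta))$. Since $n\in K$ is arbitrary, (12) holds for each $\zeta$.

By the Claim, on regular elements $f_p$ is a combination of the functions $\psi(\eta y+B(k,\eta u+\zeta))$ with $\eta u+\zeta\in K^\perp$. These do not depend on $k$.

Finally, let $g=(u,y)\ne0$. For each $p$ there are at least two regular elements. If $u=0$, all elements are regular. If $u\ne0$, then $B(\cdot,u)$ is nonzero on $K$ because $|K|>P$, so at least three quarters are regular. A regular element in no triple would therefore give a nonconstant solution, namely its indicator. So every regular element occurs in a triple, and any triple shows that the three constants sum to zero. ∎

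## D Locked Solutions (Proof)

**Choice of sizes.** Start from the rigid family for $T_G$ given by Lemma 1(ii) and (iii). In case (a) we will add one more node. In either case the initial order $q_0$ is at most $2d$.

Let $K_s$, for $s\ge s_0$, be given by Lemma 2. Expanding $|K_s|$ classes increases the order by $N_s=|K_s|(4^s-1)$. The ratios $N_{s+1}/N_s$ are bounded by an absolute constant. So the greedy algorithm writes $q-q_0$ as a sum of numbers $N_s$, each used $O(1)$ times, plus a remainder less than $N_{s_0}$.

Every $s$ used is $O(\log d)$ and satisfies $|K_s|^2\le2q\cdot4^{13\lceil\sqrt s\rceil}$. The sizes $|K_s|$ grow geometrically, so the expansions need at most $\sqrt q\,e^{O(\sqrt{\log d})}$ classes in total. For large $C$ this is at most $d/4$. We also take $C\ge N_{s_0}$, and large enough that the range of $q$ is empty for $d<16$.

**Proof of Theorem 2(b).** Perform the expansions on disjoint sets of classes. Lemmas 3 and 1(iii) give a rigid family $\mathcal R$ for $T_G$ of the required order. Each of its points is locked, by Lemma 1(i) and (R2). ∎

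**Proof of Theorem 2(a).** Now the frequencies form the group $\mathbb F_2^N$. The sizes $|K_s|$ are powers of two with sum at most $d/4$. We can therefore place the expansions on disjoint affine subspaces outside a fixed hyperplane through $0$. Call these subspaces *blocks*, and call the other nonzero frequencies *single*. Let $\mathcal R$ be the resulting rigid family.

*Step 1: making the left side of (2) constant.* Take all $\beta_j=0$. The node of a single frequency contributes a constant to (2), since $\chi_m^2=1$.

Consider a block $k_0+K$, with $K$ identified additively with a subgroup of frequencies. In (4), take $x_{p,k}=\omega_p(k)\chi_{k_0+k}$, where $\omega_a,\omega_b:K\to\mathbb R\setminus\{0\}$ and $\omega_c=1/(\omega_a\omega_b)$. Write the characters of $\Gamma$ as $j(k,y)=\xi(k)\psi(\eta y)$. Let $|\eta|$ be the Hamming weight in a fixed $\mathbb F_2$-basis of $F$. For $\varepsilon>0$, choose
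$$(\lambda_{aj},\lambda_{bj},\lambda_{cj})=(\varepsilon^{|\eta|},\,1,\,\varepsilon^{-|\eta|}).$$

Let $R_{p,\eta}(u)=\sum_kf(k)f(k+u)$ be the autocorrelation of $f(k)=\omega_p(k)\psi(\eta t_pQ(k))$. Then
$$p_j^2=|\Gamma|^{-2/3}\lambda_{pj}^2\sum_{u\in K}\xi(t_pu)R_{p,\eta}(u)\chi_u .$$
For $p\in\{a,b\}$, consider the $\chi_{k_0+m}$-component of $\sum_jp_j(x)^2c_j$. Summing over $\xi$ leaves only $u=t_cm/t_p$, and the component equals
$$
\frac{\omega_c(m)}P\,\chi_u(x)\sum_\eta\varepsilon^{\pm|\eta|}\,\psi(\eta t_cQ(m))\,R_{p,\eta}(u),\tag{13}
$$
with $+$ for $p=a$ and $-$ for $p=b$. For $m=0$ this is constant. We make the sum in (13) vanish for all $m\ne0$.

For $p=a$, these equations are polynomial in $(\varepsilon,\omega_a)$. At $\varepsilon=0$ they say that $R_{a,0}(u)=0$ for $u\ne0$. Since $\dim_{\mathbb F_2}K$ is even, they are solved by the bent function $\omega_a(k)=(-1)^{k_1k_2+k_3k_4+\cdots}$.

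In Fourier coordinates, autocorrelation squares each coordinate. A bent function has no zero Fourier coefficient, so autocorrelation is a local diffeomorphism there. The equations thus have surjective derivative in $\omega_a$. By the implicit function theorem, they have a nearby, nowhere-zero solution for all small $\varepsilon>0$.

For $p=b$, multiply the sums by $\varepsilon^{2s}$. At $\varepsilon=0$ only the element $\eta^*$ of weight $2s$ remains. The same argument applies, starting from $\omega_b$ equal to the bent function times $\psi(\eta^*t_bQ)$.

After doing this in every block, the left side of (2) is a constant vector $v\in V$.

*Step 2: cancelling the constant.* Choose independent characters $\chi_1,\chi_2,\chi_3$ in the fixed hyperplane, and put
$$\operatorname{maj}=\tfrac12(\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3).$$
This function takes the values $\pm1$, has mean zero, and involves four single frequencies. Add a node $(a_0,b_0,c_0)=(\operatorname{maj},0,-v)$. Now (1) and (2) hold, so we have a global solution $z^*$ of the required order.

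*Step 3: the solution is locked.* Let $\mathcal C$ be the set of global solutions of this width such that the centered weights of the nodes other than node $0$ lie in $\mathcal R$, $b_0=0$, and $a_0+\beta_0\in\mathbb R\cdot\operatorname{maj}$. This set is closed and contains $z^*$. We show that it is open among global solutions.

Consider any solution meeting the first two conditions, and a single frequency $m$. Write its node as $(\alpha\chi_m,\alpha'\chi_m,\alpha''\chi_m)$, with mean parameter $\beta$ and $\alpha\alpha'\alpha''=1$. The $\chi_m$-component of (2) is
$$
\alpha''\big[\alpha^2+\alpha'^2+\beta^2+2\beta\alpha\chi_m(x)+2\beta\alpha'\chi_m(y)\big]+\hat c_0(m)\,(a_0(x)+\beta_0)^2=0 .
$$
The dependence on $y$ forces $\beta=0$. It follows that
$$
\hat c_0(m)\ne0\ \text{ for every single }m,\qquad (a_0+\beta_0)^2\ \text{ is a positive constant}.\tag{14}
$$
In particular, on $\mathcal C$ the vector $a_0$ is a nonzero multiple of $\operatorname{maj}$.

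Linearize (1) at a point of $\mathcal C$. Node $0$ contributes $a_0\otimes\dot b_0\otimes c_0$. Given a frequency $l\ne0$, choose distinct frequencies $k,m\ne l$ of $\operatorname{maj}$. Every other node is supported on one block or one single frequency, so its support contains at most one of $k,l,m$. Its derivative therefore has zero $(k,l,m)$ entry. By (14), that entry of the linearized equation forces the $l$-th coefficient of $\dot b_0$ to vanish.

Thus $\dot b_0=0$, and the kernel is the tangent space of $\mathcal R\times\{(a_0,0,c_0):a_0,c_0\in V\}$. By the Fact in Appendix B, all nearby solutions meet the first two conditions defining $\mathcal C$. By (14), their function $a_0+\beta_0$ has constant absolute value. It is close to a nonzero multiple of $\operatorname{maj}$, so it is itself such a multiple.

Hence $\mathcal C$ is open and closed, and it contains the component of $z^*$. On $\mathcal C$, all $c_j$ are nonzero by (R2) and (14). For $j\ne0$, the doubly centered parts $2a_j\otimes b_j$ of the features are independent by (R2), and $h_0$ is a nonzero constant. So all features are independent, and $z^*$ is locked. ∎
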